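\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sq}{\mathsf{q}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Optimal sampling of ergodic measures with singular drift]
{Optimal sampling of the ergodic measure of elliptic SDEs with subcritical $\LL^p$ or distributional drift}
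\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Singular drift; Distributional drift; Invariant measure; Exact sampling; Query complexity; Parametrix}

\begin{abstract}
We determine how many point evaluations of the coefficients are needed to sample the ergodic measure $\mu$ of
\[
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sigma(X_t)\,\dif W_t
\]
on $\R^d$. Here $\sigma$ is Lipschitz and uniformly elliptic, $b_2$ is measurable, dissipative and of linear growth, and $b_1$ is singular. The measure $\mu$ is the limit of the ergodic measures of the mollified equations. The dimension is fixed, and bounds on the coefficients are known.

If $b_1$ is uniformly locally in $\LL^p$ with $d<p<\infty$, the smallest worst-case error attainable with $n$ evaluations has exact order $n^{-(p-1)}$, both in total variation and in Wasserstein-1 distance. If $b_1$ is the distributional divergence of a bounded $\alpha$-H\"older matrix field $F$ with $\alpha>1/2$, then $\mu$ can be sampled exactly, and the number of evaluations of $(F,b_2,\sigma)$ has an exponential tail. The samplers are explicit and solve no PDE. For $d\ge2$ neither threshold can be lowered: if $p<d$ or $\alpha<1/2$, every algorithm has worst-case total variation error one.
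\end{abstract}

\maketitle

\section{Introduction}

Consider the stochastic differential equation (SDE)
\begin{equation}\label{e:SDE}
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sigma(X_t)\,\dif W_t
\end{equation}
on $\R^d$, driven by a standard Brownian motion $W$. The matrix $\sigma$ is Lipschitz and uniformly elliptic, $b_2$ is dissipative and of linear growth, and $b_1$ is singular; see Assumption \ref{assump}. In general the equation is not reversible and its ergodic measure $\mu$ has no formula. We ask how accurately $\mu$ can be sampled by an arbitrary method that evaluates the coefficients at $n$ points.

Our starting point is the work of Jin, Wang, Xu and Zhang \cite{JWXZ}. For $b_1\in\LL^\infty\cap\LL^1$, or $b_1$ bounded and H\"older continuous, they run the Euler--Maruyama (EM) scheme after Zvonkin's transform \cite{Zv} and obtain every Wasserstein-1 order below $1/2$. Their scheme takes the solution of an elliptic PDE as an input. The theory behind it reaches much further than bounded drift. It covers $b_1\in\LL^p$ with $p>d$ \cite{KR,XZ}, and distributions of regularity above $-1/2$ \cite{FIR,ZZ}. On finite time intervals, EM schemes with bounded or integrable drift are studied in \cite{BJ,JM,LL}, where the orders are at most $1/2$ unless more regularity is assumed. For schemes with distributional drift, and for related results with stable noise, see \cite{DGI,HW,JM2}.

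A different line of work removes the discretization error altogether. It was begun by Beskos and Roberts \cite{BR}, and covers some scalar equations with a local time term \cite{EM}. Blanchet and Zhang \cite{BZ} simulated smooth multivariate diffusions exactly, at infinite expected cost. Recently Blanchet, Jin and Liu \cite{BJL} obtained exact samplers of diffusions and bridges with finite expected work, using only known bounds and point values of the coefficients. We use the same kind of access, but our drift has no pointwise bound, or no point values at all.

We treat two classes of singular drift. For $b_1\in\LL^p$ with $d<p<\infty$, we show that the optimal worst-case error is of order
\[
n^{-(p-1)}
\]
in total variation and in Wasserstein-1 distance, with no logarithmic loss. Accuracy $\varepsilon$ therefore costs $\varepsilon^{-1/(p-1)}$ evaluations, up to constants. The exponent does not depend on $d$. For $d\ge2$ the order exceeds one, which is the order of the EM scheme for the Ornstein--Uhlenbeck process. For $b_1=\dv F$ with $F$ bounded and $\alpha$-H\"older, $\alpha>1/2$, we construct an \emph{exact} sampler of $\mu$ from point values of $(F,b_2,\sigma)$, whose cost has an exponential tail. When $d\ge2$ and $p<d$ or $\alpha<1/2$, we show that no method converges uniformly over the class. We are not aware of an earlier optimal order for sampling with $\LL^p$ drift, or of an earlier exact sampler for general distributional drift. The endpoints $p=d$ and $\alpha=1/2$ are not settled here. Our constants depend on $d$ and are large, and we make no claim of practical efficiency.

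The proof runs as follows. Zvonkin's equation can be solved by a Neumann series. We use a localized series of this kind to write down a Markov kernel $K$ that preserves $\mu$ exactly, up to an explicit change of variables and a weight. A barrier term makes $K$ positive. For distributional drift, an integration by parts at a suitable scale in each variable gives every term of the series a bounded unbiased estimator, and the integral over the scales converges when $\alpha>1/2$. For $\LL^p$ drift the estimator is bounded provided that points can be drawn with density proportional to a constant plus $|b_1|$. Such a draw can be imitated with $m$ evaluations and error $O(m^{1-p})$. A regeneration argument then passes from $K$ to its invariant measure.

Several ingredients are classical. Monte Carlo evaluation of parametrix series appears in \cite{ENS,BK}, and the barrier is the one in Hopf's lemma. The use of regeneration and Bernoulli factories for stationary laws goes back to \cite{AGT,HR,FH}, and we use the factory of Nacu and Peres \cite{NP}. Lemma \ref{lem:draw} combines importance resampling with the truncation argument of Fuk and Nagaev \cite{FN}. The lower bounds use the standard method of hidden perturbations \cite{No}. A related effect of heavy tails on the cost of sampling, for log-concave targets with noisy gradients, was found in \cite{CCDR}.

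Section \ref{sec:main} states the results. Section \ref{sec:kernel} introduces the kernel, and Section \ref{sec:upper} constructs the samplers. The properties of the kernel are proved in Section \ref{sec:prop}, the lower bounds in Section \ref{sec:lower}, and the statements on ergodicity in Appendix \ref{app}.

We end with notation. Put $\jb{x}=(1+|x|^2)^{1/2}$ and $A:B=\sum_{i,j}A^{ij}B^{ij}$, and let $A'$ be the transpose of $A$. The open ball of radius $s$ about $x$ is $B_s(x)$, $B_s=B_s(0)$, and $u_s$ is the uniform probability density on $B_s$. The $\alpha$-H\"older seminorm on $O$ is $[\,\cdot\,]_{\alpha;O}$. We write $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $d_W$ for the Wasserstein-1 distance. A kernel $U(x,y)$ acts on functions by $Uf(x)=\int U(x,y)f(y)\,\dif y$, and on densities by $gU(y)=\int g(x)U(x,y)\,\dif x$; it acts on measures in the same way.

\section{Main results}\label{sec:main}

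Fix $d\ge1$, $M>0$, $\lambda\in(0,1]$, $\theta_3\ge\theta_1>0$ and $\theta_2>0$.

\begin{assumption}\label{assump}
{\bf (A1)} The function $b_2$ is Borel, and for all $x\in\R^d$
\[
x\cdot b_2(x)\le-\theta_1|x|^2+\theta_2,\qquad |b_2(x)|\le\theta_3(1+|x|).
\]
The singular part $b_1$ is of one of two types.

{\bf Case 1:} $b_1$ is Borel and $\sup_x\|b_1\|_{\LL^p(B_1(x))}\le M$, where $1\le p<\infty$.

{\bf Case 2:} $b_1=\dv F$, that is, $b_1^i=\sum_j\partial_jF^{ij}$ in the sense of distributions, where $\|F\|_\infty+[F]_{\alpha;\R^d}\le M$ and $0<\alpha<1$.

\noindent{\bf (A2)} The matrix $\sigma$ is $M$-Lipschitz, and $a=\sigma\sigma'$ satisfies $\lambda\Id\le a\le\lambda^{-1}\Id$.
\end{assumption}

The numbers $d,M,\lambda,\theta_1,\theta_2,\theta_3$ and $p$ or $\alpha$ are the \emph{parameters}. The coefficients satisfying Assumption \ref{assump} with given parameters form a \emph{class}. It is \emph{subcritical} if $p>d$ in Case 1, or $\alpha>1/2$ in Case 2. Unless stated otherwise, constants $c,C>0$ depend only on the parameters. A bounded Borel drift can be absorbed in $b_2$, so the equations of \cite{JWXZ} belong to subcritical classes of both types.

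\subsection{The ergodic measure}
Call the coefficients \emph{regular} if $b_1$ is bounded in Case 1, or $F\in\mathcal C^1$ with bounded derivatives in Case 2. Then the classical theory applies \cite{SV,MT}. Equation \eqref{e:SDE} is weakly well posed and has a unique invariant probability measure $\mu$. This measure has a finite second moment, and
\begin{equation}\label{e:inv}
\mu(\mathcal Af)=0\quad\text{for } f\in\mathcal C_c^2(\R^d),\qquad \mathcal A=\tfrac12a:\nabla^2+(b_1+b_2)\cdot\nabla .
\end{equation}
A \emph{regular approximation} of a member of the class is a sequence of regular members with the same $b_2$ and $\sigma$, such that $b_1^{(j)}\to b_1$ in $\LL^1_{\rm loc}$ in Case 1, or $F^{(j)}\to F$ pointwise in Case 2. Mollification always provides one.

\begin{lemma}\label{lem:mu}
For every member of a subcritical class there is a probability measure $\mu$ such that, along every regular approximation, the invariant measures $\mu^{(j)}$ converge to $\mu$ in total variation.
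\end{lemma}

The proof is in Appendix \ref{app}. We call $\mu$ the \emph{ergodic measure} of \eqref{e:SDE}.

\begin{remark}
This agrees with the usual meaning. Suppose that the semigroups of a regular approximation satisfy $P_t^{(j)}f\to P_tf$ pointwise for bounded continuous $f$. Convergence in total variation gives $\mu(P_tf)=\lim_j\mu^{(j)}(P^{(j)}_tf)=\mu(f)$. The solutions constructed by Zvonkin's transform in \cite{XZ,ZZ} are such limits, so under the hypotheses of those papers $\mu$ is the unique invariant measure found there. The proofs below do not use this remark.
\end{remark}

\subsection{Algorithms and main results}
An \emph{evaluation} at $x$ returns $(b_1,b_2,\sigma)(x)$ in Case 1 and $(F,b_2,\sigma)(x)$ in Case 2. An \emph{algorithm} knows the parameters, computes with real numbers and may use independent random numbers. It chooses its evaluation points measurably and adaptively, stops almost surely, and returns a point $Y\in\R^d$, whose law is denoted by $\mathcal L(Y)$. Its cost is the number of evaluations.

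\begin{theorem}\label{thm:main}
(i) Let Assumption \ref{assump} hold in Case 1 with $p>d$. For every integer $n\ge1$ there is an algorithm that makes at most $n$ evaluations on every run and whose output $Y_n$ satisfies, for every member of the class,
\[
d_{TV}(\mathcal L(Y_n),\mu)+d_W(\mathcal L(Y_n),\mu)\le Cn^{-(p-1)}.
\]

(ii) Let Assumption \ref{assump} hold in Case 2 with $\alpha>1/2$. There is an algorithm whose output has law exactly $\mu$ for every member of the class. Its number $N$ of evaluations satisfies $\PP(N>n)\le Ce^{-cn}$ for all $n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
(i) In Case 1 with $p>d$, suppose that an algorithm makes at most $n\ge1$ evaluations in expectation on every member of the class. Then for some member with $\sigma=\Id$ and smooth gradient drift,
\[
\min\{d_{TV}(\mathcal L(Y),\mu),\,d_W(\mathcal L(Y),\mu)\}\ge c\,n^{-(p-1)}.
\]

(ii) Let $d\ge2$, and consider Case 1 with $p<d$ or Case 2 with $\alpha<1/2$. For every algorithm, the supremum of $d_{TV}(\mathcal L(Y),\mu)$ over the regular members of the class equals $1$.
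\end{theorem}

Outside Section \ref{sec:lower}, the class is assumed to be subcritical from now on.

\section{A Markov kernel and its ergodicity}\label{sec:kernel}

\subsection{An explicit transform}
We first make the drift locally small. For $\Lambda\ge2$ put
\[
\ell(x)=\Lambda\jb{x},\qquad \Phi(x)=\ell(x)x,\qquad D(x)=\Id+\frac{xx'}{\jb{x}^2}.
\]
Then $\nabla\Phi=\ell D$ and $\Id\le D\le2\Id$. The map $\Phi$ is a diffeomorphism. Its inverse $x=\Psi(y)$ is explicit, because $2\jb{x}^2=1+(1+4|y|^2/\Lambda^2)^{1/2}$. With the right-hand sides evaluated at $x=\Psi(y)$, define
\begin{gather*}
\widehat a(y)=\frac\lambda4DaD,\qquad
\widehat b_1(y)=\frac{\lambda}{4\ell}Db_1\ \text{ (Case 1)},\qquad
\widehat F(y)=\frac\lambda4DFD\ \text{ (Case 2)},\\
\widehat b_2^{\,m}(y)=\frac\lambda4\Big[\frac{(Db_2)^m}{\ell}+\frac{a:\nabla^2\Phi^m}{2\ell^2}-\sum_{i,j,k}F^{ij}\,\partial_{y_k}(D^{mi}D^{kj})\Big].
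\end{gather*}
In Case 1 the last sum is omitted, and in Case 2 we set $\widehat b_1=\dv\widehat F$. One evaluation gives the values of the new coefficients at one point. Put
\begin{align*}
\mathcal N(y)&=\|\widehat b_1\|_{\LL^p(B_2(y))}, & \gamma&=1-d/p, & \beta&=d/p &&\text{in Case 1},\\
\mathcal N(y)&=[\widehat F]_{\alpha;B_2(y)}, & \gamma&=\alpha, & \beta&=2(1-\alpha) &&\text{in Case 2}.
\end{align*}
Subcriticality means precisely that $\beta<1$.

\begin{lemma}\label{lem:transform}
There is a constant $C_0$, independent of $\Lambda$, such that the following hold with $\eta=C_0\Lambda^{-\gamma}$.

(i) $\frac{\lambda^2}{4}\Id\le\widehat a\le\Id$, and $\widehat a$ is $\eta$-Lipschitz.

(ii) $|\widehat b_2|\le C_0/\Lambda\le\eta$, and $\limsup_{|y|\to\infty}\widehat b_2(y)\cdot y/|y|\le-\lambda\theta_1/(2\Lambda)$ uniformly over the class.

(iii) $\mathcal N(y)\le\eta\jb{\Psi(y)}^{-\gamma}$.

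(iv) For regular coefficients, $\widehat b=\widehat b_1+\widehat b_2$ is bounded. The image $\widehat\mu$ of $\jb{x}^2\mu(\dif x)/\mu(\jb{\cdot}^2)$ under $\Phi$ satisfies $\widehat\mu(\widehat{\mathcal A}f)=0$ for $f\in\mathcal C_b^2$, where $\widehat{\mathcal A}=\frac12\widehat a:\nabla^2+\widehat b\cdot\nabla$.
\end{lemma}

\begin{proof}
We have $\|\nabla\Psi\|\le1/\ell\le1/\Lambda$, $|\nabla D|\le C/\jb{x}$ and $|\nabla^2\Phi|\le C\Lambda$. This gives (i), and shows that the last two terms of $\widehat b_2$ are at most $C\Lambda^{-1}\jb{x}^{-2}$. Now (ii) follows from (A1), since $y/|y|=x/|x|$ and $Dx=(1+|x|^2/\jb{x}^2)x$.

The set $\Psi(B_2(y))$ lies in $B_1(x)$, where $\ell$ is within a factor $2$ of $\ell(x)$. Hence $\Psi$ is $2/\ell(x)$-Lipschitz on $B_2(y)$, and $\det\nabla\Phi\le C\ell(x)^d$ on $B_1(x)$. In both cases this yields $\mathcal N(y)\le C\ell(x)^{-\gamma}$, which is (iii).

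For regular coefficients the chain rule gives $\mathcal A(f\circ\Phi)=4\lambda^{-1}\ell^2(\widehat{\mathcal A}f)\circ\Phi$; in Case 2 use $\partial_{x_j}=\ell\sum_kD^{kj}\partial_{y_k}$. So (iv) follows from \eqref{e:inv} for $f\in\mathcal C_c^2$. It extends to $\mathcal C_b^2$ by a cutoff, because $\widehat a$ and $\widehat b$ are bounded.
\end{proof}

\emph{From here to the end of Section \ref{sec:prop} we omit the hats on the coefficients and on $\mathcal A$, but keep the hat on $\widehat\mu$.} We write $b=b_1+b_2$ and $\mathcal A_0=\frac12a:\nabla^2$. Differential operators act on the first variable of a kernel unless another one is indicated.

\subsection{The kernel}
Let $\varphi$ and $\psi$ be the probability densities proportional to $(1-|v|^2)_+^5$ and $(1-|v|^2)_+^4$. They satisfy $\nabla\varphi=-(d+10)v\psi$. For $s>0$ and symmetric $A$ with $\frac{\lambda^2}4\Id\le A\le\Id$, put
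\[
\varphi_s^A(v)=s^{-d}(\det A)^{-1/2}\varphi(A^{-1/2}v/s),\qquad\varphi_s=\varphi_s^{\Id},
\]
and define $\psi_s^A$ in the same way. These densities vanish outside $B_s$. Taking the divergence of the formula for $\nabla\varphi$ and rescaling, we get
\begin{equation}\label{e:heat}
\tfrac12c_d\,s\,A:\nabla^2\varphi_s^A=\partial_s\psi_s^A,\qquad c_d=\frac{2}{d+10}.
\end{equation}
For $0<s\le1$ define a Markov kernel by freezing $a$ at a random nearby point:
\[
M_s(x,y)=\int\varphi_s(z-x)\,\varphi_s^{a(z)}(y-x)\,\dif z .
\]
It is $\mathcal C^4$ in $(x,y)$ and leaves affine functions unchanged. By \eqref{e:heat},
\begin{equation}\label{e:AM}
c_d\,s\,\mathcal AM_s(x,y)=\partial_s\psi_s^{a(x)}(y-x)+T_s(x,y),
\end{equation}
where $T_s(x,y)=\int\big(E_s+b(x)\cdot Q_s\big)(x,y,z)\,\dif z$ and
\begin{align*}
E_s(x,y,z)&=\tfrac12c_d\,s\,A:\nabla_x^2\big[\varphi_s(z-x)(\varphi_s^{a(z)}-\varphi_s^A)(y-x)\big]\Big|_{A=a(x)},\\
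Q_s(x,y,z)&=c_d\,s\,\nabla_x\big[\varphi_s(z-x)\varphi_s^{a(z)}(y-x)\big].
\end{align*}
No coefficient is differentiated in these formulas. Put
\[
T=\int_0^1T_s\,\dif s,\qquad \Pi(x,y)=\psi_1^{a(x)}(y-x).
\]

Next we choose the barrier. Let $h$ be the probability density proportional to $e^{-\kappa\jb{v}}$, and let $H(x,y)=h(y-x)$. Direct differentiation gives
\[
A:\nabla^2h(v)\ge\kappa\Big(\frac{\kappa\lambda^2|v|^2}{4\jb{v}^2}-d\Big)h(v).
\]
Fix $\kappa\ge2$ so large that the right-hand side is at least $2h(v)$ for $|v|\ge\lambda/4$. We have $|\nabla h|+|\nabla^2h|\le Ch$ everywhere, and $\psi_1^A\ge c$ on $B_{\lambda/4}$. Hence we can fix $\delta\in(0,1]$, depending only on $d$ and $\lambda$, such that
\begin{equation}\label{e:K0}
K_0:=\Pi+\delta\mathcal A_0H\quad\text{satisfies}\quad \delta H\le K_0\le CH.
\end{equation}
For regular coefficients our kernel is
\begin{equation}\label{e:K}
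K=K_0+\sum_{k\ge1}K_k,\qquad K_k=\Pi T^k+\delta\,\Pi T^{k-1}(b\cdot\nabla H).
\end{equation}

In Case 1 we first allow an idealized operation, which is removed in Section \ref{sec:casei}.

\begin{definition}
Let $\nu$ be the uniform law on a ball. Let $\omega\ge0$ satisfy $\nu(\omega^p)\le2^{-p}$, and suppose that $\omega(x)$ is computed from one evaluation at $x$. A \emph{weighted draw} returns a point with the sub-probability law $\omega\nu$, together with the values of the coefficients there. With the remaining probability it returns nothing.
\end{definition}

The following proposition is proved in Section \ref{sec:prop}.

\begin{proposition}\label{pro:kernel}
There are $\Lambda$ and $C_1$, depending only on the parameters, and for every member of the class a kernel $K$, with the following properties.

(i) For all $x,y$ one can simulate a random variable $\widetilde K(x,y)$ such that
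\begin{equation}\label{e:Ktilde}
\E\widetilde K(x,y)=K(x,y),\qquad \tfrac\delta2H(x,y)\le\widetilde K(x,y)\le C_1H(x,y).
\end{equation}
The simulation first chooses an integer $k\ge1$ with probability $2^{-k}$. In Case 2 it then makes at most $6k+1$ evaluations. In Case 1 it makes at most $2k+1$ evaluations and $2k$ weighted draws. The inequalities in \eqref{e:Ktilde} hold for $K_0$, and they hold for $\widetilde K$ whatever the outcomes of the weighted draws.

(ii) For regular coefficients, $K$ is given by \eqref{e:K} and $\widehat\mu K=\widehat\mu$. Along every regular approximation, $K^{(j)}\to K$ pointwise.

(iii) $K$ is a Markov kernel. There are $c,R>0$ such that
\[
\int x\cdot(y-x)K(x,y)\,\dif y\le-c|x|\qquad\text{for }|x|\ge R.
\]
\end{proposition}

\subsection{Ergodicity}
Fix this $\Lambda$. Since $H(x,y)\ge e^{-\kappa|x|}h(y)$, the kernel
\[
\overline K(x,y)=K(x,y)-\chi(x)h(y),\qquad\chi(x)=\tfrac\delta4e^{-\kappa|x|},
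\]
satisfies $\overline K\ge\frac\delta4H$. Put $w(y)=\jb{\Psi(y)}^{-2}$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:erg}
There are $\zeta,\iota,\varrho\in(0,1)$, depending only on the parameters, such that $V(x)=1+\iota e^{\zeta\jb{x}}$ satisfies $\overline KV\le\varrho^2V$. The function $\pi=\sum_{j\ge0}h\overline K^j$ is integrable, and for bounded Borel $f$
\begin{equation}\label{e:mupi}
\mu(f)=\frac{\int f(\Psi(y))\,w(y)\pi(y)\,\dif y}{\int w(y)\pi(y)\,\dif y}.
\end{equation}
Moreover $\mu(\jb{\cdot}^2)\le C$.
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}\label{sec:upper}

\subsection{An exact sampler}
Put
\[
P(x,y)=\frac{\overline K(x,y)V(y)}{\varrho V(x)},\qquad \mathsf p(x)=\int P(x,y)\,\dif y .
\]
We have $e^{-|y-x|}\le V(y)/V(x)\le e^{|y-x|}$. Together with Lemma \ref{lem:erg}, this gives $c\le\mathsf p(x)\le\varrho$.

Let $h_*$ be the probability density proportional to $e^{-(\kappa-1)\jb{v}}$. A \emph{trial from $x$} proposes $y$ with density $h_*(y-x)$, simulates $\widetilde K(x,y)$, and accepts $y$ with probability
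\begin{equation}\label{e:accept}
\frac{\big(\widetilde K(x,y)-\chi(x)h(y)\big)V(y)}{C_2\,\varrho\,V(x)\,h_*(y-x)}.
\end{equation}
By \eqref{e:Ktilde} we can fix $C_2>1$ so that this number always lies in $[0,1/2]$. The accepted point has sub-probability density $P(x,\cdot)/C_2$. In particular, a trial is a coin with success probability $\mathsf p(x)/C_2$.

Nacu and Peres \cite[Theorem 2]{NP} proved the following. Let $I\subset(0,1)$ be a compact interval and $f:I\to(0,1)$ real analytic. Then independent coins with unknown success probability $t\in I$ can be turned into a coin with success probability $f(t)$, and the number of coins used has an exponential tail. The tail bound is uniform on $I$ by compactness, since replacing $t$ by $t'$ multiplies the probability of an event determined by $n$ coins by at most $\max\{t'/t,(1-t')/(1-t)\}^n$. Taking $f(t)=C_2t$, we can toss a $\mathsf p(x)$-coin by means of trials from $x$.

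The sampler is as follows.
\begin{enumerate}
\item[{\bf 1.}] Draw $x$ with density $hV/\int hV$.
\item[{\bf 2.}] With probability $1-\varrho$, go to Step 3. Otherwise toss a $\mathsf p(x)$-coin. On failure, go to Step 1. On success, make new trials from $x$ until one is accepted, replace $x$ by the accepted point, and repeat Step 2.
\item[{\bf 3.}] With probability $w(x)/V(x)$, return $Y=\Psi(x)$. Otherwise go to Step 1.
\end{enumerate}

\begin{lemma}\label{lem:sampler}
The output $Y$ has law $\mu$. The total number $\tau$ of trials satisfies $\PP(\tau>n)\le Ce^{-cn}$.
\end{lemma}

\begin{proof}
Each visit to Step 1 starts a new round, and the rounds are independent and identically distributed. Since $\varrho^j(hV)P^j=(h\overline K^j)V$, a round ends by returning $\Psi(y)$ with sub-probability density
\[
\frac{1-\varrho}{\int hV}\sum_{j\ge0}\varrho^j\,(hV)P^j(y)\,\frac{w(y)}{V(y)}=\frac{1-\varrho}{\int hV}\,\pi(y)w(y)
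\]
in $y$. Its mass is at least $c$, because $\pi\ge h$. So the number of rounds has an exponential tail, and $\mathcal L(Y)=\mu$ by \eqref{e:mupi}.

If nonnegative adapted variables $\xi_i$ satisfy $\E(e^{c\xi_i}\mid\mathcal F_{i-1})\le C$ with $C\ge1$, then for every integer random variable $I$ and $\vartheta>0$,
\begin{equation}\label{e:compound}
\PP\Big(\sum_{i\le I}\xi_i>n\Big)\le\PP(I>\vartheta n)+C^{\vartheta n}e^{-cn}.
\end{equation}
Taking $\vartheta$ small shows that the sum has an exponential tail if $I$ has one. The number of trials in one visit to Step 2 has an exponential tail, uniformly in $x$. The number of such visits in one round is dominated by a geometric variable. Two applications of \eqref{e:compound} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (i)}\label{sec:casei}
The exponent $p-1$ comes from the following lemma.

\begin{lemma}\label{lem:draw}
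For every integer $m\ge2$, a weighted draw can be imitated with $m$ evaluations and total variation error at most $C(p)\,m^{1-p}$.
\end{lemma}

\begin{proof}
Take independent points $Z_1,\dots,Z_m$ with law $\nu$, and put $S=m^{-1}\sum_i\omega(Z_i)$. Return $Z_i$ with probability $\omega(Z_i)/(m\max\{1,S\})$, and nothing with the remaining probability. The law of the returned point is dominated by $\omega\nu$. The total variation error is therefore the missing mass, which is $\E(S-1)_+$.

Put $q=\min\{p,2\}$, $r=(q-1)/(4(p-1))$ and $t=2(p-1)\log m$. Let $\xi_i=\min\{\omega(Z_i)/m,r\}$ and $S'=\sum_i\xi_i$. Then
\[
\E(S-S')=\nu\big((\omega-rm)_+\big)\le(rm)^{1-p}.
\]
We have $\E\xi_i\le1/(2m)$, $\E\xi_i^q\le m^{-q}$, and $e^u\le1+u+u^qe^u$ for $u\ge0$. Hence
\[
\E e^{tS'}\le\exp\big(t/2+t^qe^{tr}m^{1-q}\big)=\exp\big(t/2+t^qm^{-(q-1)/2}\big)\le Ce^{t/2}.
\]
It follows that $\E(S'-1)_+\le t^{-1}\E e^{t(S'-1)}\le Cm^{1-p}$.
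\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
We first define a trial with budget $m\ge1$. Let $k$ be the integer chosen in Proposition \ref{pro:kernel} (i). If $m\ge8k$, imitate each weighted draw with $\lfloor m/(4k)\rfloor$ evaluations. If $m<8k$, replace $\widetilde K$ by $K_0$, which costs one evaluation. At most $m$ evaluations are made in either case.

By Lemma \ref{lem:draw}, the modified estimator can be coupled with $\widetilde K(x,y)$ so that they differ with probability at most
\[
C\sum_{k\ge1}2^{-k}\,k\,(8k/m)^{p-1}\le Cm^{1-p}.
\]
It still obeys the inequalities in \eqref{e:Ktilde}. Let $\mathsf a$ and $\mathsf a'$ be the acceptance probabilities, given $x$ and $y$, of the exact and the modified trial. Since $\overline K\ge\frac\delta4H$,
\begin{equation}\label{e:relative}
|\mathsf a'-\mathsf a|\le Cm^{1-p}\,\mathsf a\le Cm^{1-p}(1-\mathsf a).
\end{equation}

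Now run the sampler, giving the $j$-th trial the budget $m_j=\lfloor n/(2j^2)\rfloor$. If it asks for more than $\tau_n=\lceil C_3\log n\rceil$ trials, stop and return $0$. Here $C_3$ is chosen, by Lemma \ref{lem:sampler}, so that $\PP(\tau>\tau_n)\le Cn^{2(1-p)}$. Call the output $Y_n$. The cost is at most $\sum_jm_j\le n$. For bounded $n$ we may simply return $0$. So assume that $n$ is large, and in particular that $m_j\ge n/(4j^2)\ge1$ for $j\le\tau_n$.

Record all the random choices of a run, except those internal to an acceptance decision, and record the decisions themselves. The exact and the modified sampler differ only in the conditional laws of these decisions. By \eqref{e:relative}, the likelihood ratio of the $j$-th decision is within $\Delta_j=C(j^2/n)^{p-1}$ of $1$. For large $n$ we have $\sum_{j\le\tau_n}\Delta_j\le1$. Thus, on $\{\tau\le\tau_n\}$, the modified record has a density $\mathcal D$ with respect to the exact one, and
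\[
|\mathcal D-1|\le\exp\Big(\sum_{j\le\tau}\Delta_j\Big)-1\le C\tau^{2p-1}n^{1-p}.
\]
Let $f\in\LL^2(\mu)$ be Borel with $f(0)=0$. Then $\E f(Y_n)=\E[f(Y)\mathcal D1_{\{\tau\le\tau_n\}}]$. The Cauchy--Schwarz inequality and Lemma \ref{lem:sampler} give
\begin{align*}
|\E f(Y_n)-\mu(f)|&\le\mu(f^2)^{1/2}\Big(Cn^{1-p}(\E\tau^{4p-2})^{1/2}+\PP(\tau>\tau_n)^{1/2}\Big)\\
&\le Cn^{1-p}\mu(f^2)^{1/2}.
\end{align*}
For $d_{TV}$, take $f=1_A-1_A(0)$. For $d_W$, take a $1$-Lipschitz $f$ and use $\mu(\jb{\cdot}^2)\le C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (ii)}
In Case 2 the sampler makes no weighted draws, so it is an algorithm in the sense of Section \ref{sec:main}. Its output has law $\mu$ by Lemma \ref{lem:sampler}. Each trial makes at most $6k+1$ evaluations, with a new geometric variable $k$. The tail bound for $N$ follows from Lemma \ref{lem:sampler} and \eqref{e:compound}. \qed

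\section{Proof of Proposition \ref{pro:kernel}}\label{sec:prop}

In this section the constants $C$ do not depend on $\Lambda$. We shall take $\Lambda$ large, which makes $\eta$ small.

\begin{definition}
A \emph{link of scale $s\in(0,1]$} is an expression
\[
U(x,y)=\int\big(\se(x,y,z)+b_1(x)\cdot\sq(x,y,z)\big)\,\dif z,
\]
where the Borel functions $\se$ and $\sq$ vanish unless $y,z\in B_s(x)$, and
\begin{equation}\label{e:link}
|\nabla_y^j\se|\le C_*\eta\,s^{-2d-j},\qquad|\nabla_x^i\nabla_y^j\sq|\le C_*s^{-2d-i-j},\qquad i,j\in\{0,1\}.
\end{equation}
These derivatives are required to be continuous in $y$ for $\se$, and in $(x,y)$ for $\sq$, and to be computable from evaluations at $x$ and $z$.
\end{definition}

We fix $C_*=C_*(d,\lambda)$ so large that the following are links.

First, $T_s$ is a link of scale $s$, with $\sq=Q_s$ and $\se=E_s+b_2\cdot Q_s$. Indeed, $\varphi_1^A(v)$ is $\mathcal C^4$ in $(A,v)$, and $|a(z)-a(x)|\le\eta s$ for $z\in B_s(x)$. So the derivatives of order $j\le3$ of $\varphi_s^{a(z)}-\varphi_s^{a(x)}$ are at most $C\eta s^{1-d-j}$, and \eqref{e:link} follows.

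Second, let $\phi$ be a given $\mathcal C^1$ vector field with $|\phi|+|\nabla\phi|\le1$. Then $\sq=\varphi(z-x)\varphi(y-x)\phi(x)$ and $\se=b_2\cdot\sq$ define a link $U^\phi$ of scale $1$, and
\begin{equation}\label{e:Uphi}
\int U^\phi(x,y)\,\dif y=b(x)\cdot\phi(x).
\end{equation}

\begin{lemma}\label{lem:links}
Let $U_1,\dots,U_k$ be links of scales $s_1,\dots,s_k$, given by pairs $(\se_i,\sq_i)$. Let $g\in\mathcal C^1(\R^d)$, $s_0\in(0,1]$ and $y\in\R^d$. There is a random variable $\Xi$ such that
\begin{equation}\label{e:Xi}
|\Xi|\le(C\eta)^k(s_0s_1\cdots s_k)^{-\beta}\sup_{B_k(y)}\big(|g|+s_0|\nabla g|\big),
\end{equation}
and $\E\Xi=gU_1\cdots U_k(y)$ for regular coefficients. Given $g$, it is simulated with at most $k$ weighted draws and $k$ evaluations in Case 1, and with $3k$ evaluations in Case 2. The bounds \eqref{e:link} are needed only for $x\in B_k(y)$. If $\se_k=0$, then $|\E\Xi|$ satisfies \eqref{e:Xi} with one factor $\eta$ replaced by $\mathcal N(y)$.
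\end{lemma}

\begin{proof}
Put $x_{k+1}=y$. For regular coefficients,
\begin{equation}\label{e:product}
gU_1\cdots U_k(y)=\int g(x_1)\prod_{i=1}^k\big(\se_i+b_1(x_i)\cdot\sq_i\big)(x_i,x_{i+1},z_i)\prod_{i=1}^k\dif x_i\,\dif z_i .
\end{equation}

{\bf Case 1.} Put
\[
\omega_i(x)=\frac{s_i^{d/p}\,(\eta+|b_1(x)|)}{2\eta\,(1+|B_1|^{-1/p})}.
\]
Since $\mathcal N\le\eta$, the mean of $\omega_i^p$ over any ball of radius $s_i$ is at most $2^{-p}$. For $i=k,\dots,1$, obtain $x_i$ by a weighted draw with weight $\omega_i$ on $B_{s_i}(x_{i+1})$, and draw $z_i$ uniformly from $B_{s_i}(x_i)$. If some weighted draw returns nothing, put $\Xi=0$. Otherwise put
\[
\Xi=g(x_1)\prod_{i=1}^k\frac{|B_{s_i}|^2\,\big(\se_i+b_1(x_i)\cdot\sq_i\big)(x_i,x_{i+1},z_i)}{\omega_i(x_i)}.
\]
Its mean is the integral in \eqref{e:product}, whether or not $b_1$ is bounded. By \eqref{e:link}, the $i$-th factor is at most $C\eta s_i^{-d/p}$ in absolute value, wherever the points fall. This proves \eqref{e:Xi}. If $\se_k=0$, repeat the argument with $\mathcal N(y)$ in place of $\eta$ in $\omega_k$; when $\mathcal N(y)=0$ the integral vanishes.

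{\bf Case 2.} Suppose first that $F$ is regular. Let $\phi$ be a compactly supported $\mathcal C^1$ vector field, and let $r>0$. Insert $1=\int\varphi_r(x-v)\,\dif v$, and integrate by parts in $x$ for fixed $v$. This gives
\begin{equation}\label{e:ibp}
\int b_1\cdot\phi\,\dif x=-\sum_{l,m}\iint\big(F^{lm}(x)-F^{lm}(v)\big)\,\partial_{x_m}\big[\varphi_r(x-v)\phi^l(x)\big]\,\dif x\,\dif v .
\end{equation}
Put
\[
r_i=\min\{s_{i-1},s_i\},\qquad i=1,\dots,k.
\]
Expand the product in \eqref{e:product} as a sum over the set $S$ of indices at which the term $b_1\cdot\sq_i$ is chosen. For $i\notin S$, insert $1=\int\varphi_{r_i}(x_i-v_i)\,\dif v_i$. For each $i\in S$ in turn, apply \eqref{e:ibp} in the variable $x_i$ with $r=r_i$ and $v=v_i$.

These operations are legitimate. Apart from $b_1(x_i)$, the variable $x_i$ with $i\in S$ occurs only as the first argument of $\sq_i$, and as the second argument of $\se_{i-1}$ or $\sq_{i-1}$ (or in $g$, if $i=1$). The new factor $F(x_i)-F(v_i)$ involves no other $x_j$, so it is never differentiated. Hence only the derivatives listed in \eqref{e:link} appear.

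We have now written \eqref{e:product} as the integral over $(x_i,z_i,v_i)_{i\le k}$ of a function $\mathcal I$, which is a sum of at most $C^k$ products. It involves values of $F$ but no derivatives of $F$, and we define $\mathcal I$ by the same formula for all $F$ in the class. For $i\in S$, the derivative in $x_i$ costs at most a factor $C/r_i$, while $|F(x_i)-F(v_i)|\le\eta r_i^\alpha$. For $i\notin S$, the function $\se_i$ supplies a factor $\eta\le\eta r_i^{\alpha-1}$. Therefore
\[
|\mathcal I|\le(C\eta)^k\prod_{i=1}^kr_i^{\alpha-1}\cdot\sup_{B_k(y)}\big(|g|+s_0|\nabla g|\big)\cdot\mathcal P,
\]
where
\[
\mathcal P=\prod_{i=1}^ku_{s_i}(x_i-x_{i+1})\,u_{s_i}(z_i-x_i)\,u_{r_i}(v_i-x_i)
\]
is a probability density. Draw the $3k$ points from $\mathcal P$ and put $\Xi=\mathcal I/\mathcal P$. Since $r_i\ge s_{i-1}s_i$, we have $\prod_ir_i^{\alpha-1}\le(s_0\cdots s_k)^{-2(1-\alpha)}$, which proves \eqref{e:Xi}. If $\se_k=0$, only sets $S$ containing $k$ contribute, and we use $|F(x_k)-F(v_k)|\le\mathcal N(y)r_k^\alpha$.
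\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:kernel}]
(i) Fix $x,y$ and $k\ge1$. Take $g=\Pi(x,\cdot)$ and $s_0=1$. One evaluation at $x$ determines $g$ and $K_0(x,y)$. The function $g$ vanishes outside $B_1(x)$, and $|g|+|\nabla g|\le C$.

To estimate $\Pi T^k(x,y)$, draw $s_1,\dots,s_k$ independently with density $(1-\beta)s^{-\beta}$ on $(0,1]$. This is where $\beta<1$ is used. Apply Lemma \ref{lem:links} to $T_{s_1},\dots,T_{s_k}$, and divide $\Xi$ by the joint density of the scales. The result is at most $(C\eta)^k$ in absolute value. It vanishes unless $|y-x|\le k+1$, and in that region $1\le C^kH(x,y)$.

For the second term of $K_k$, put $\phi(x')=-\nabla h(y-x')$. By \eqref{e:Uphi},
\[
\Pi T^{k-1}(b\cdot\nabla H)(x,y)=\int_{B_{k+1}(x)}gT^{k-1}U^\phi(y')\,\dif y' .
\]
On $B_{2k+1}(x)$ we have $|\phi|+|\nabla\phi|\le C^kH(x,y)$. Draw $y'$ uniformly from $B_{k+1}(x)$ and the scales as before, and apply Lemma \ref{lem:links} after dividing $\phi$ by this bound. The volume of $B_{k+1}(x)$ is at most $C^k$.

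Adding the two estimators, we obtain $\widetilde K_k(x,y)$, whose mean is $K_k(x,y)$ for regular coefficients. For some $C_4$ independent of $\Lambda$,
\begin{equation}\label{e:Kk}
|\widetilde K_k|\le(C_4\eta)^kH,\qquad\text{and}\qquad|\Pi T^k|\le(C_4\eta)^kH\ \text{ for regular coefficients}.
\end{equation}
Take $\Lambda$ so large that $2C_4\eta\le\delta/2$. Choose $k$ with probability $2^{-k}$, and put $\widetilde K=K_0+2^k\widetilde K_k$. For every member of the class, define $K=\E\widetilde K$. Then \eqref{e:K0} and \eqref{e:Kk} give \eqref{e:Ktilde}, and Lemma \ref{lem:links} gives the stated costs.

\smallskip
(ii) For regular coefficients $K$ is the sum \eqref{e:K}, by construction. Along a regular approximation, $\E\Xi$ converges for fixed $k$, $y'$ and scales. In Case 1 this follows from \eqref{e:product} and convergence in $\LL^1_{\rm loc}$. In Case 2 the transformed $F$ and $b_2$ converge pointwise, so $\mathcal I$ converges pointwise and boundedly. Dominated convergence now gives $K^{(j)}\to K$ pointwise.

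It remains to prove $\widehat\mu K=\widehat\mu$ for regular coefficients. Let $f$ be continuous with compact support. By Lemma \ref{lem:transform} (iv), $\widehat\mu(\mathcal AM_sf)=0$. Insert \eqref{e:AM}, integrate over $s\in[t,1]$, and let $t\to0$. We get $\widehat\mu=\widehat\mu\Pi+\widehat\mu T$, and hence
\begin{equation}\label{e:iterate}
\widehat\mu=\sum_{k<n}\widehat\mu\Pi T^k+\widehat\mu T^n .
\end{equation}
As $b$ is bounded, $|T_s(x,y)|+s|\nabla_yT_s(x,y)|\le C_b\,u_s(y-x)$, where $C_b$ may depend on $\|b\|_\infty$. So $g=\widehat\mu T_{t_1}\cdots T_{t_{d+2}}$ is a $\mathcal C^1$ function, and
\[
|g|+t_{d+2}|\nabla g|\le C_b^{d+2}\,\widehat\mu*u_{t_1}*\cdots*u_{t_{d+2}}\le C\,C_b^{d+2}\max\{t_1,\dots,t_{d+1}\}^{-d}.
\]
Apply Lemma \ref{lem:links} with $s_0=t_{d+2}$ and integrate over all the scales. The function $\max\{t_1,\dots,t_{d+1}\}^{-d}\,t_{d+2}^{-\beta}$ is integrable on $(0,1]^{d+2}$. Hence
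\[
\|\widehat\mu T^{d+2+k}\|_\infty\le C\,C_b^{d+2}(C\eta)^k .
\]
For $\Lambda$ large, independently of $C_b$, this tends to zero as $k\to\infty$. By \eqref{e:Kk} and \eqref{e:iterate},
\begin{equation}\label{e:series}
\widehat\mu=\sum_{k\ge0}\widehat\mu\Pi T^k\qquad\text{in total variation}.
\end{equation}
Finally $Hf\in\mathcal C_b^2$, so Lemma \ref{lem:transform} (iv) and \eqref{e:series} give
\[
0=\widehat\mu(\mathcal AHf)=\widehat\mu(\mathcal A_0Hf)+\sum_{k\ge0}\widehat\mu\Pi T^k(b\cdot\nabla Hf).
\]
Multiply this by $\delta$ and add \eqref{e:series}, applied to $f$. The result is $\widehat\mu(f)=\widehat\mu(Kf)$.

\smallskip
(iii) By (ii) and $K\le C_1H$, it suffices to treat regular coefficients, with $c$ and $R$ uniform over the class. Let $f$ be affine. Then $M_sf=\Pi f=Hf=f$, and \eqref{e:AM} gives $T_sf=c_d\,s\,b\cdot\nabla f$. Therefore
\begin{equation}\label{e:mean}
Kf-f=\Big(\frac{c_d}2+\delta\Big)\sum_{k\ge0}\Pi T^k(b\cdot\nabla f).
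\end{equation}
Taking $f=1$ shows that $K$ is Markov.

Now fix $x\ne0$ and take $f(y)=\mathsf n\cdot y$ with $\mathsf n=x/|x|$. By Lemma \ref{lem:transform} (ii) and \eqref{e:Kk}, uniformly over the class,
\[
\limsup_{|x|\to\infty}\sum_{k\ge0}\Pi T^k(b_2\cdot\mathsf n)(x)\le\frac1\Lambda\Big(-\frac{\lambda\theta_1}2+C_0\sum_{k\ge1}(C_4\eta)^k\Big)\le-\frac{\lambda\theta_1}{4\Lambda}
\]
if $\Lambda$ is large. For the terms containing $b_1$, use the link $U^{\mathsf n}$ with its part $\se$ replaced by $0$. The last assertion of Lemma \ref{lem:links}, integrated over the scales and over the end point in $B_{k+2}(x)$, gives
\[
|\Pi T^k(b_1\cdot\mathsf n)(x)|\le C(C\eta)^k\sup_{B_{k+2}(x)}\mathcal N .
\]
For $\Lambda$ large we have $C\eta\le1/2$. By Lemma \ref{lem:transform} (iii), the sum over $k$ then tends to zero as $|x|\to\infty$, uniformly over the class. Together with \eqref{e:mean}, this proves (iii).
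\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We return to the original coefficients and take $\sigma=\Id$. Two facts are used. First, suppose that two inputs agree outside a set $O$. If an algorithm is run on both with the same random numbers, the two runs coincide unless the first one makes an evaluation in $O$. Second, for the smooth dissipative drifts $b$ below, a smooth probability density $\rho$ with $\dv(b\rho-\frac12\nabla\rho)=0$ is invariant. This is Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}.

\begin{proof}[Proof of Theorem \ref{thm:lower} (i)]
Take $b_2=-\theta_1x$. The input $b_1=0$ has ergodic measure $\mu_0\propto e^{-\theta_1|x|^2}\dif x$. For an integer $m\ge1$, consider the disjoint shells
\[
O_i=\{x:\ 1+(i-1)/m<|x|<1+i/m\},\qquad i=1,\dots,m.
\]
Fix a smooth nonincreasing function $\xi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
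\[
\Theta_i(x)=u\,\xi\big(m(|x|-1)-i+1\big),\qquad u=c_1m^{1/p-1}.
\]
The drift $b_1=\frac12\nabla\Theta_i$ vanishes outside $O_i$, and its $\LL^p$ norm is at most $Cum^{1-1/p}$. So it belongs to the class if $c_1\le1$ is small. Its ergodic measure is $\mu_i\propto e^{\Theta_i}\mu_0$.

The function $g(x)=(1-|x|)_+$ is $1$-Lipschitz and takes values in $[0,1]$. Thus $|\E g(Y)-\mu(g)|$ is a lower bound for both distances. We have $\Theta_i=u$ on $B_1$, $\Theta_i=0$ outside $B_2$, and $\Theta_i\le u$ everywhere. Hence
\[
\mu_i(g)-\mu_0(g)\ge\mu_0(g)\,\mu_0(\R^d\setminus B_2)\,(1-e^{-u})\ge c_2m^{1/p-1}.
\]
On the input $b_1=0$ the expected number of evaluations is at most $n$. So some shell $O_i$ receives an evaluation with probability at most $n/m$. The values of $\E g(Y)$ on the inputs $0$ and $\frac12\nabla\Theta_i$ then differ by at most $n/m$. On one of these two inputs the error is at least
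\[
\tfrac12\big(c_2m^{1/p-1}-n/m\big).
\]
For $m=\lceil(2n/c_2)^p\rceil$ this is at least $\frac14c_2m^{1/p-1}\ge c\,n^{1-p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} (ii)]
Define $r_0$ by $8\theta_1r_0^2=\theta_2$. The reference input has $b_1=0$ (with $F=0$ in Case 2) and $b_2=-\theta_1\xi_0(|x|)x$. Here $\xi_0$ is smooth with values in $[0,1]$, vanishes on $[0,r_0]$, and equals $1$ on $[2r_0,\infty)$. Then $b_2=\frac12\nabla\log\rho_0$ for a probability density $\rho_0$ that is constant on $B_{r_0}$. Condition (A1) remains valid if $b_2$ is changed on $B_{r_0}$ by a uniformly small amount.

Choose disjoint balls $O_j=B_{r_j}(x_j)\subset B_{r_0}$ with $r_j<1$ and $r_j\to0$. Let $\varepsilon_j$ be the probability that the run on the reference input makes an evaluation in $O_j$ or returns a point of $O_j$. A run involves finitely many points, so $\varepsilon_j\to0$ by dominated convergence. It suffices to find, for large $j$, regular members of the class that agree with the reference input outside $O_j$ and satisfy $\mu_j(O_j)\to1$. Indeed, the error on such an input is at least $\mu_j(O_j)-\varepsilon_j$.

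Fix $\xi_1\in\mathcal C_c^\infty(B_1)$ with $0\le\xi_1\le1$ and $\xi_1=1$ on $B_{1/2}$. Put
\[
\Theta_j(x)=(d+1)\log(1/r_j)\,\xi_1\big((x-x_j)/r_j\big).
\]
Since $\int_{O_j}e^{\Theta_j}\rho_0\ge c/r_j$, the probability measure proportional to $e^{\Theta_j}\rho_0$ gives $O_j$ a mass that tends to $1$.

In Case 1, take $b_1=\frac12\nabla\Theta_j$. Its $\LL^p$ norm is at most $Cr_j^{d/p-1}\log(1/r_j)$, which tends to zero because $p<d$.

In Case 2 we produce the same well by oscillations. Fix $j$ and write $\Theta=\Theta_j$. Let $t\downarrow0$; the implied constants below may depend on $j$. Choose $\xi\in\mathcal C_c^\infty(O_j)$ equal to $1$ on the support of $\Theta$. Let $x^i$ be the coordinates, $e_i$ the basis vectors, and $i^+=i+1$ modulo $d$. Since $d\ge2$, we have $i^+\ne i$. Put
\begin{gather*}
\phi=\sqrt t\,\xi\sum_l\cos(x^l/t),\qquad f_i=\sqrt t\,e^{\Theta}\,\partial_i\Theta\,\sin(x^{i^+}/t),\\
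J=\sum_i\big(\partial_{i^+}f_i\,e_i-\partial_if_i\,e_{i^+}\big),\qquad v=\tfrac12\nabla(\Theta+\phi)+e^{-\Theta-\phi}J .
\end{gather*}
The field $J$ is divergence free and supported in $O_j$. For $\rho=e^{\Theta+\phi}\rho_0$ we have $(b_2+v)\rho-\frac12\nabla\rho=\rho_0J$, which is also divergence free. So the drift $b_2+v$ has ergodic measure proportional to $\rho$. As $t\to0$, $\rho$ converges in $\LL^1$ to $e^\Theta\rho_0$.

It remains to check that this drift belongs to the class. Expanding $e^{-\phi}$, we find
\[
v^i=\tfrac12\partial_i\Theta-\frac{\xi\sin(x^i/t)}{2\sqrt t}+\partial_i\Theta\,\cos(x^{i^+}/t)\Big(\frac1{\sqrt t}-\sum_l\cos(x^l/t)\Big)+O(\sqrt t).
\]
The constant part of $\cos^2(x^{i^+}/t)$ cancels the term $\frac12\partial_i\Theta$. So, up to $O(\sqrt t)$, the field $v$ is a finite sum of terms $t^{-\nu}g(x)\cos(k\cdot x/t+\vartheta)$. Here $\nu\in\{0,\frac12\}$, $k\in\mathbb Z^d\setminus\{0\}$, $\vartheta\in\R$ and $g\in\mathcal C_c^\infty(O_j;\R^d)$ do not depend on $t$. Each such term equals
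\[
\dv\big(t^{1-\nu}|k|^{-2}\,g\,k'\,\sin(k\cdot x/t+\vartheta)\big)+O(\sqrt t).
\]
Hence $v=\dv F+v_0$, where $F$ and $v_0$ are smooth and supported in $O_j$, and
\[
\|F\|_\infty+[F]_{\alpha;\R^d}=O(t^{1/2-\alpha}),\qquad\|v_0\|_\infty=O(\sqrt t).
\]
Since $\alpha<1/2$, the input $(F,b_2+v_0,\Id)$ belongs to the class for small $t$. Choosing $t=t_j$ small enough completes the proof.
\end{proof}

\appendix
\section{Ergodicity}\label{app}

\begin{proof}[Proof of Lemmas \ref{lem:mu} and \ref{lem:erg}]
Put $V_0(x)=e^{\zeta\jb{x}}$ with $0<\zeta<1$. We have
\[
\jb{x+v}-\jb{x}\le\frac{2x\cdot v+|v|^2}{2\jb{x}},\qquad|\jb{x+v}-\jb{x}|\le|v|,
\]
and $e^u\le1+u+u^2e^{|u|}$. Since $K\le C_1H$ and $\kappa\ge2$, Proposition \ref{pro:kernel} (iii) gives
\[
\frac{KV_0(x)}{V_0(x)}\le1+\zeta\,\frac{C-c|x|}{\jb{x}}+C\zeta^2\qquad\text{for }|x|\ge R.
\]
Also $KV_0\le CV_0$ everywhere. For a small $\zeta$ we therefore get $KV_0\le(1-c_3)V_0+C_51_{B_{R'}}$, with $c_3\in(0,1)$, $C_5$ and $R'$ depending only on the parameters. Choose $\iota\in(0,1)$ with $\iota C_5\le\inf_{B_{R'}}\chi$. Since $\overline K1=1-\chi$ and $V_0\ge1$,
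\[
\overline KV\le1-\chi+\iota KV_0\le1+\iota(1-c_3)V_0\le\varrho^2V,\qquad\varrho^2=1-\frac{c_3\iota}{1+\iota}.
\]
In particular
\begin{equation}\label{e:geom}
\|h\overline K^i\|_1\le C\varrho^{2i},
\end{equation}
so $\|\pi\|_1\le C$. Let $\mu_*$ be the probability measure defined by the right-hand side of \eqref{e:mupi}. Since $\pi\ge h$, we have $\mu_*(\jb{\cdot}^2)=\|\pi\|_1/\int w\pi\le C$.

Suppose that the coefficients are regular. Then $\widehat\mu=\widehat\mu K=\widehat\mu\overline K+\widehat\mu(\chi)h$. Iterating,
\[
\widehat\mu=\widehat\mu\overline K^n+\widehat\mu(\chi)\sum_{i<n}h\overline K^i .
\]
The mass of $\widehat\mu\overline K^n$ tends to zero, because $\overline K^n1\le\min\{1,\varrho^{2n}V\}$. So $\widehat\mu$ is proportional to $\pi$. By the definition of $\widehat\mu$, the invariant measure of \eqref{e:SDE} is $\mu_*$.

Finally, take any member of the class and any regular approximation of it. By Proposition \ref{pro:kernel} (ii) and the bound $K^{(j)}\le C_1H$, dominated convergence gives $h(\overline K^{(j)})^i\to h\overline K^i$ in $\LL^1$ for each $i$. The bound \eqref{e:geom} is uniform in $j$, so $\pi^{(j)}\to\pi$ in $\LL^1$. Hence $\mu^{(j)}\to\mu_*$ in total variation. This proves both lemmas, with $\mu=\mu_*$.
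\end{proof}

\end{document}
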